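# Estimation and Inference for Continuous-time Autoregressive Processes under Informative Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the drift of a multivariate Lévy-driven CAR($p$) process on $[0,T]$ can be estimated when the observation times depend on the path in an unknown way. We assume only a small bound $\Delta$ on the gaps and a bound $\ell$ on the delay with which a reading is kept or discarded. For $\ell=0$, that is, for arbitrary stopping times, we construct a $\sqrt T$-consistent estimator at fixed mesh and, given the Lévy triplet, an efficient one whenever $\Delta\to0$. For every $\ell\ge\Delta$, including $\ell=\infty$, efficient estimation is possible if and only if $T\Delta^{2p-1}\to0$. Under this condition an explicit estimator is efficient for any unknown square-integrable Lévy measure. Without it, no regular estimator exists even in a one-parameter submodel. For short delays and regular tails we also find the minimax rate beyond the threshold. At fixed mesh it is $(\log T)^{-1/2}$ for Brownian noise, $(\log T)^{-1}$ for exponentially tailed jumps, and $T^{-1/\alpha}$ for jumps of tail index $\alpha>2$. The results carry over to the graphical GrCAR model.

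*Mathematics Subject Classification 2020:* 62F12, 62M09, 62C20, 62D10.

*Keywords:* Continuous-time autoregression, Lévy process, Informative sampling, Efficiency, Minimax rate, Coupling.

## 1 Introduction

### 1.1 Motivation: from irregular sampling to informative sampling

Let $L$ be a $d$-dimensional Lévy process with Gaussian covariance $\Sigma$ and Lévy measure $F$. A multivariate continuous-time autoregressive process of order $p$, or MCAR($p$) process, formally solves
$$D^pY+A_1D^{p-1}Y+\dots+A_pY=DL .$$
The case $p=1$ is the Ornstein–Uhlenbeck (OU) process. Lucchese, Pakkanen and Veraart (2023), henceforth LPV, derived the maximum likelihood estimator (MLE) of $A_1,\dots,A_p$ from a continuous record. They showed that its limit law survives discretization on fine deterministic grids. One of their main arguments for the model is that it can be fitted to irregularly spaced data.

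Data are often irregularly spaced *because of* what the process did. A patient is measured when symptoms appear, and a trade occurs when a price moves. Other records are thinned afterwards: a logger compresses its readings, or a cleaning rule deletes a quote after comparing it with its neighbours on both sides (Barndorff-Nielsen et al., 2009). The mechanism is seldom known. Since it uses unrecorded values, it need not be ignorable in the sense of Rubin (1976). For $p\ge2$ it may also depend on the derivatives of $Y$, which are never observed.

We ask what can be learnt about the drift with no model for this mechanism. The answer depends on the mesh $\Delta$ and on the delay $\ell$, where the decision to keep the reading at time $s$ may use everything that has happened by time $s+\ell$.

### 1.2 Contributions and literature review

Put $\varepsilon=\Delta^{p-1/2}$, and let $M_T$ be, roughly, the level that the state exceeds with probability $1/(T\varepsilon^2)$. Table 1 summarizes the results.

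| Delay | Efficient estimation | Optimal rate if $T\varepsilon^2\to\infty$ |
|---|---|---|
| $\ell=0$ | whenever $\Delta\to0$ (known triplet) | $T^{-1/2}$ |
| $\Delta\le\ell\le\delta_0$ | if and only if $T\varepsilon^2\to0$ | $\varepsilon/M_T$ |
| $\delta_0<\ell\le\infty$ | if and only if $T\varepsilon^2\to0$ | between $\varepsilon/M_T$ and $\varepsilon$ |

*Table 1: Theorems 4.1–4.3, for $\Delta$ below a small constant $\delta_0$. Entries involving $M_T$ use Assumption 2. If $T\varepsilon^2$ is bounded, the rate is $T^{-1/2}$ in every row.*

The proofs use three constructions. For stopping times, we choose the weights of an estimating function by feedback, so that it remains a stochastic integral on every grid. For the lower bounds, we couple two processes with different drifts so that they agree *exactly* at one of two candidate times in every short window. For the matching upper bound, we use only large excursions, and confirm each one repeatedly so that the sampler cannot fake it.

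**Estimation at exogenous times.** Efficient jump-filtered estimators on deterministic grids were developed by Mai (2014) and Courgeau and Veraart (2022) for OU processes, and by Gloter, Loukianova and Mai (2018) for jump diffusions. Amorino and Gloter (2020) removed the rate condition on the mesh for fully observed jump diffusions, using a contrast that depends on the jump law. For Lévy-driven CARMA models, Schlemm and Stelzer (2012) treat equidistant grids, and Bosserhoff, Francisci and Stelzer (2026) treat renewal times independent of the process.

The closest work is LPV, whose discretization is also used by Chen and Veraart (2026). For $p\ge2$ their conditions force $\Delta=o(T^{-3})$ and asymptotically uniform spacing, and they restrict the small jumps. For centred drivers, Theorem 4.2 gives the same limit law under $\Delta=o(T^{-1/(2p-1)})$, for arbitrary random grids and arbitrary jump activity. For $p=1$ this is LPV's basic condition $T\Delta\to0$, which thus turns out to be necessary for robustness to informative sampling.

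**Estimation at informative times.** Duffie and Glynn (2004) estimate Markov processes sampled with a state-dependent intensity. Fukasawa (2010) and Li et al. (2014) study volatility at endogenous stopping times. Diggle, Menezes and Su (2010) model preferential sampling parametrically, and Aue, Hörmann and Ofner (2026) study outcome-dependent dropout.

Closest in spirit are Ma et al. (2024). For independent data, a fraction of which is missing not at random, they show that a Gaussian mean remains estimable at a logarithmic rate, because deletion cannot thicken a tail. The idea that tails resist selection appears there. Here the data are dependent, every observation time may be informative, and the sampler is constrained only by the mesh and the delay. We know of no earlier minimax theory in this setting.

**Outline of paper.** Section 2 defines the model and the sampling schemes. Section 3 gives an efficient estimator for continuous records that does not differentiate the path. Section 4 contains the main results, Section 5 applies them to GrCAR processes, and Section 6 lists open problems. The longer proofs are in the appendices.

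## 2 MCAR processes and sampling schemes

We write $|\cdot|$ for the Euclidean and operator norms and $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$. For $A=(A_p,\dots,A_1)\in\mathbb R^{d\times pd}$, put $P_A(z)=z^pI_d+A_1z^{p-1}+\dots+A_p$. Let $\mathcal A_A$ be the block companion matrix with identity blocks on the superdiagonal and last block row $-A$. Let $\mathcal E=(0,\dots,0,I_d)^{\top}$ and $\mathcal C=(I_d,0,\dots,0)$. The true parameter $A^*$ lies in a known compact set $\mathfrak K$ on which all eigenvalues of $\mathcal A_A$ have negative real part.

**Definition 2.1 (MCAR process).** Let $L$ be a Lévy process with respect to a filtration $(\mathcal F_s)$. The MCAR($p$) process is $Y=\mathcal CX$, where $X$ is the stationary adapted solution of
$$dX_s=\mathcal A_{A^*}X_s\,ds+\mathcal E\,dL_s .$$
The blocks of $X$ are $Y,DY,\dots,D^{p-1}Y$.

**Assumption 1.** $\mathbb EL_1=0$, $\mathbb E|L_1|^2<\infty$, and $\Sigma$ is positive definite.

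This is assumed throughout. We write $L=\Sigma^{1/2}W+J$, with $W$ a standard Brownian motion and $J$ the compensated jump part. The matrix $\Gamma=\mathbb E[X_0X_0^\top]$ is positive definite, since $(\mathcal A_{A^*},\mathcal E)$ is controllable.

**Definition 2.2 (Sampling scheme).** A scheme with mesh $\Delta$ and delay $\ell\in[0,\infty]$ is a random finite set $\mathcal P\subset[0,T]$, defined on some filtered space carrying the process, such that

- every closed subinterval of $[0,T]$ of length $\Delta$ meets $\mathcal P$;
- $\mathcal P\cap[0,s]$ is $\mathcal F_{s+\ell}$-measurable for every $s$ (no restriction if $\ell=\infty$).

The data are $\{(s,Y_s):s\in\mathcal P\}$.

A scheme may be randomized and may depend on $A^*$. Delay $0$ means that the observation times are stopping times.

**Remark 2.1 (Conventions).** We let $T\to\infty$ with the law of $L$ fixed. The bounds $\Delta$ and $\ell$ are known and may depend on $T$. We always take $\Delta\le\delta_0$, for a sufficiently small constant $\delta_0$. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ are meant *uniformly* over $A^*\in\mathfrak K$ and over all schemes with the given mesh and delay. Constants $c,C>0$ do not depend on $T$, $\Delta$, $A^*$ or the scheme.

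## 3 Continuous observations: a derivative-free estimator

The MLE of LPV satisfies $\hat A^{\rm ML}-A^*=-\Sigma^{1/2}\int_0^TdW_sX_s^\top\big(\int_0^TX_sX_s^\top ds\big)^{-1}$. The log-likelihood is quadratic, the model is locally asymptotically normal, and the optimal limit law is $N(0,\Gamma^{-1}\otimes\Sigma)$.

**Definition 3.1.** An estimator $\hat A$ is *efficient* if $\sqrt T(\hat A-\hat A^{\rm ML})=o_{\mathbb P}(1)$, that is, if
$$\sqrt T(\hat A-A^*)=-T^{-1/2}\,\Sigma^{1/2}\int_0^TdW_sX_s^\top\,\Gamma^{-1}+o_{\mathbb P}(1).\tag{1}$$
Let $A$ be interior to $\mathfrak K$ and $|H|=1$. An estimator $\hat u$ of $u$ in the submodel $\{A+uH\}$ is *regular* if there is a law $\mathcal L$ such that $\sqrt T\hat u-u\Rightarrow\mathcal L$ under $A+uH/\sqrt T$, for every $u\in\mathbb R$ and every sequence of schemes.

By the martingale central limit theorem, an efficient estimator has the optimal limit law and yields a regular estimator in every such submodel.

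For a trial parameter $A$, put $dL^A_s=dL_s+(A-A^*)X_s\,ds$, so that $dX=\mathcal A_AX\,ds+\mathcal E\,dL^A$. For a smooth scalar function $\phi$ with compact support in $(0,T)$, integration by parts gives
$$U(\phi):=\int\phi X\,ds=\Big(\int(-1)^j\phi^{(j)}Y\,ds\Big)_{j=0}^{p-1},$$
$$R_A(\phi):=\int[P_A(-D)\phi]\,Y\,ds=\int\phi\,dL+(A-A^*)U(\phi).\tag{2}$$
This is the modulating-function device of Shinbrot (1957). Both quantities are ordinary integrals of $Y$.

Let $h\to0$ and $n=\lfloor(T-2)/h\rfloor$. Take a smooth $\phi_0$ with values in $[0,1]$, supported in $[h^2,h-h^2]$, equal to $1$ on $[2h^2,h-2h^2]$, and with $|\phi_0^{(j)}|\le Ch^{-2j}$ for $j\le p+1$. Put $\phi_k=\phi_0(\cdot-kh)$. We filter jumps with the componentwise function
$$\psi(x)=\nu\sin(x/\nu),\qquad\nu=h^{1/4}.$$
Given a pilot estimator $A'$, residuals $\Psi_k(\cdot)$, and instruments $Z_1,\dots,Z_n$ with average $\bar Z$, define
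$$\hat A=A'-\frac1{nh}\sum_{k=1}^n\Psi_k(A')(Z_k-\bar Z)^\top\,\hat\Gamma^{-1},\qquad\hat\Gamma=\frac1n\sum_{k=1}^nZ_kZ_k^\top.\tag{3}$$

**Proposition 3.1.** *Let $A'\in\mathfrak K$ satisfy $A'-A^*=O_{\mathbb P}(T^{-1/2})$. Let $Z_k$ be $\mathcal F_{kh}$-measurable with $\max_k\|Z_k-X_{kh}\|_2\to0$. Then (3) with $\Psi_k(A)=\psi(R_A(\phi_k))$ is efficient.*

*Proof.* At $A^*$ the residuals are i.i.d. Their mean, which is the bias caused by filtering, cancels exactly because the instruments are centred. See Appendix B. ∎

## 4 Discrete observations: informative sampling

### 4.1 Approximating the path

Divide $[0,T]$ into cells of length $2p\Delta$. In a complete cell starting at $a$, take as nodes the first point of $\mathcal P$ in each interval $[a+2(i-1)\Delta,\,a+(2i-1)\Delta]$, $i=1,\dots,p$. On this cell, let $\tilde Y^A$ be the solution of $P_A(D)y=0$ that agrees with $Y$ at the nodes. Thus $\tilde Y^0$ is a piecewise polynomial interpolant.

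**Lemma 4.1.** *For $A\in\mathfrak K\cup\{0\}$ the interpolant exists and is unique, and on each cell*
$$\sup_s|\tilde Y^A_s-Y_s|\le C\Delta^{p-1}\sup_s|L^A_s-L^A_a|.\tag{4}$$
*In particular, $\|\tilde Y^0_s-Y_s\|_2\le C\varepsilon$ for every scheme.*

*Proof.* See Appendix C.1. ∎

Let $\tilde U$ and $\tilde R_A$ denote $U$ and $R_A$ computed from $\tilde Y^0$. Fix a smooth probability density $\varphi$ supported in $[1/3,2/3]$, and put $\varphi_{a,\omega}=\omega^{-1}\varphi((\cdot-a)/\omega)$. For a small constant $\omega_0$, let $\varphi_k=\varphi_{k\omega_0,\omega_0}$. Our pilot is the instrumental-variable estimator
$$\tilde A\in\operatorname*{argmin}_{A\in\mathfrak K}\Big|\sum_{1\le k\le(T-2)/\omega_0}\tilde R_A(\varphi_k)\,\tilde U(\varphi_{k-1})^\top\Big|.\tag{5}$$

**Lemma 4.2.** *For every $\ell\le\infty$, we have $\tilde A-A^*=O_{\mathbb P}(T^{-1/2}+\varepsilon)$.*

*Proof.* See Appendix C.1. ∎

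### 4.2 Sampling at stopping times

In an interpolant, the weight of an observation depends on later observation times, and hence on later noise. This is the source of the term $\varepsilon$ in Lemma 4.2. To remove it, we fix each weight when its observation arrives and correct earlier errors by feedback. The stability argument is borrowed from sampled-data control; see Hetel et al. (2017).

Let $\tau_1<\tau_2<\dots$ be the points of $\mathcal P$, with $\tau_0=0$ and $\Delta_i=\tau_i-\tau_{i-1}$. Let $S_A$ solve $\mathcal A_A^\top S_A+S_A\mathcal A_A=-\mathcal C^\top\mathcal C$. It is positive definite by observability. Put $K_A=S_A^{-1}\mathcal C^\top$.

For a smooth $\phi$ supported in $[a,a+1]\subset[0,T]$, define $\Lambda^0=(\lambda_1,\dots,\lambda_p)$ by
$$\lambda_p=\phi I_d,\qquad\lambda_{j-1}=-\lambda_j'+\phi A_{p-j+1}.$$
Then $\lambda_0=P_A(-D)\phi$, $\ \Lambda^0\mathcal E=\phi I_d$, and $\dot\Lambda^0=-\Lambda^0\mathcal A_A-\lambda_0\mathcal C$.

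The sampled counterpart $\Lambda$ starts from $0$ and solves $\dot\Lambda=-\Lambda\mathcal A_A$ between observations. At $\tau_i$ it jumps by $-\Delta_iu_i\mathcal C$, where
$$u_i=\lambda_0(\tau_i)+(\Lambda_{\tau_i-}-\Lambda^0_{\tau_i})K_A .$$
We define $\check R_A(\phi)=\sum_i\Delta_iu_iY_{\tau_i}$. Note that $\Lambda_s$ depends on the scheme only through $\mathcal P\cap[0,s]$.

**Lemma 4.3.** *There is a complex neighbourhood $\mathcal O$ of $\mathfrak K$ on which $\Theta=\Lambda-\Lambda^0$ is holomorphic in $A$ and*
$$\check R_A(\phi)=R_A(\phi)+\int_0^T\Theta_{s-}\mathcal E\,dL^A_s-\Theta_TX_T,\tag{6}$$
$$|\Theta_s|\le C\|\phi\|\,\Delta\,e^{-c(s-a)}\mathbf 1_{\{s>a\}},\qquad\|\phi\|:=\max_{j\le p+1}\sup|\phi^{(j)}|.\tag{7}$$

*Proof.* See Appendix C.2. ∎

If $\ell=0$, the integrand in (6) is predictable. Filtering the jumps would bring back a bias, which we remove with an exponential martingale. Write $\mathbb Ee^{\mathrm iu^\top L_1}=e^{\chi(u)}$. For $\phi=\phi_k$ and the $j$-th unit vector $\mathbf e_j$, put $v_s=\nu^{-1}(\Lambda_{s-}\mathcal E)^\top\mathbf e_j$ and $v^0_s=\nu^{-1}\phi_k(s)\mathbf e_j$. Define
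$$\check\Psi_k(A)_j=\nu\operatorname{Im}\exp\Big\{\frac{\mathrm i}\nu\check R_A(\phi_k)_j-\int_0^T\big[\chi(v_s)-\chi(v^0_s)\big]ds\Big\}.$$

**Theorem 4.1.** *Let $\ell=0$.*

1. *Let $\check A$ be defined by (5) with $\check R_A$ in place of $\tilde R_A$. Then $\check A-A^*=O_{\mathbb P}(T^{-1/2})$, whether or not $\Delta\to0$.*
2. *If $\Delta\to0$ at any rate, then (3) is efficient with $A'=\check A$, $\ \Psi_k=\check\Psi_k$, $\ Z_k=\tilde U(\phi_{k-1})/h$ and $h=1/\log(1/\Delta)$.*

*Proof.* By Lemma 4.3, the discretization error at $A^*$ is a martingale plus a boundary term. See Appendix C.3. ∎

### 4.3 Sampling with delay: the efficiency threshold

A sampler with delay can look at two readings and keep one. The next lemma shows that this choice can erase a difference between two laws completely.

**Lemma 4.4.** *Let $\mu=\mu_1\otimes\mu_2$ and $\mu'$ be equivalent probability measures on $\mathbb R^d\times\mathbb R^d$. Suppose that $r=d\mu'/d\mu$ satisfies $\int r^2d\mu\le2$ and $\int r^{-1}d\mu\le2$. Then there is a coupling of $x\sim\mu$ and $y\sim\mu'$ under which, almost surely, $x_1=y_1$ or $x_2=y_2$.*

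*Proof.* By Strassen (1965, Theorem 11), a coupling concentrated on a closed relation exists if $\mu(S)\le\mu'(S^+)$ for all open $S$, where $S^+$ is the set of points related to some point of $S$.

Let $S_1,S_2$ be the projections of $S$. The complement of $S^+$ is $V=S_1^c\times S_2^c$. Put $z=\mu(V)^{1/2}$. Since $\mu_1(S_1^c)+\mu_2(S_2^c)\ge2z$, we have
$$\mu(S)\le\mu_1(S_1)\mu_2(S_2)\le(1-z)^2.$$
If $z\le1/2$, the Cauchy–Schwarz inequality gives $\mu'(V)\le\sqrt2z\le1-(1-z)^2$. If $z\ge1/2$, it gives
$$\mu'(V^c)\ge\tfrac12\mu(V^c)^2=\tfrac12(1+z)^2(1-z)^2\ge(1-z)^2 .$$
In both cases $\mu'(S^+)\ge\mu(S)$. ∎

Put
$$m(x)=\sup_{A\in\mathfrak K}\mathbb E_A\big[|X_0|^2\mathbf 1_{\{|X_0|>x\}}\big].$$
Then $m(x)\to0$ as $x\to\infty$; see Appendix A.

**Proposition 4.1.** *Let $A,A+B\in\mathfrak K$ with $B\ne0$. There are schemes with mesh $\Delta$ and delay $\Delta$, one under $A$ and one under $A+B$, for which the laws of the data are at total variation distance at most*
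$$C|B|\Big(1+\sqrt{T\,m(c\varepsilon/|B|)}\Big).\tag{8}$$

*Proof.* We split the extra drift $BX$ into a part clipped at a level of order $\varepsilon$ and a remainder. Lemma 4.4 hides the clipped part exactly, for all time. Only the remainder is paid for by a change of measure. See Appendix C.4. ∎

**Theorem 4.2.**

1. *Let $\ell\le\infty$ be arbitrary and $T\Delta^{2p-1}\to0$. Then (3) is efficient with $A'=\tilde A$, $\ \Psi_k(A)=\psi(\tilde R_A(\phi_k))$, $\ Z_k=\tilde U(\phi_{k-1})/h$ and $h=1/|\log(T\varepsilon^2)|$.*
2. *Let $\ell\ge\Delta$ and $\limsup T\Delta^{2p-1}>0$. Then no submodel $\{A+uH\}$ admits a regular estimator, even when the law of $L$ is known.*

*Proof.* 1. By Lemma 4.1,
$$\Big\|\sup_{A\in\mathfrak K}|\tilde R_A(\phi_k)-R_A(\phi_k)|\Big\|_2+\|Z_k-U(\phi_{k-1})/h\|_2\le Ch^{-C}\varepsilon=o(T^{-1/2}).$$
The function $\psi$ is bounded and Lipschitz. Hence replacing $\tilde R_A,\tilde U$ by $R_A,U$, while keeping the pilot, changes both normalized sums in (3) by $o_{\mathbb P}(T^{-1/2})$. The resulting statistic is efficient by Lemma 4.2 and Proposition 3.1.

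2\. Pass to a subsequence on which $\sqrt T\varepsilon\ge a>0$, and suppose that $\hat u$ is regular with limit $\mathcal L$. Fix $u>0$ and use the schemes of Proposition 4.1 with $B=uH/\sqrt T$. The two laws of $\sqrt T\hat u$ converge to $\mathcal L$ and to its translate by $u$. Let $\tau(u)$ be the total variation distance between these limits. Total variation is weakly lower semicontinuous, so (8) gives
$$\tau(u)\le Cu\sqrt{m(ca/u)}=o(u),\qquad u\downarrow0 .$$
By the triangle inequality, $\tau(1)\le k\tau(1/k)\to0$. So $\mathcal L$ is invariant under translation by $1$, which is impossible for a probability measure. ∎

### 4.4 Sampling with delay: the minimax rate

Beyond the threshold, the rate depends on the tails of the driver. We assume that they are regular and comparable in all directions.

**Assumption 2.** There are a continuous, strictly decreasing function $G:[0,\infty)\to(0,1]$ with $G(0)=1$, and constants $\kappa\ge1$ and $\alpha>2$, such that for all $x,y\ge1$, $A\in\mathfrak K$ and unit vectors $v$:

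- (a) $G(xy)\le\kappa y^{-\alpha}G(x)$ and $G(2x)\ge G(x)^\kappa$;
- (b) $\mathbb P(\sup_{s\le1}|L_s|>\kappa x)\le\kappa G(x)$;
- (c) $\mathbb P(|v^\top\Xi|>x)\ge G(\kappa x)/\kappa$, where $\Xi=\int_0^1e^{\mathcal A_A(1-s)}\mathcal E\,dL_s$.

**Theorem 4.3.** *Let Assumption 2 hold and $T\varepsilon^2\to\infty$. Define $M_T$ by $G(M_T)=1/(T\varepsilon^2)$, and put $r_T=\varepsilon/M_T$.*

1. *If $\ell\le\delta_0$, there is an estimator with $\hat A-A^*=O_{\mathbb P}(r_T)$. It uses the constants $\kappa,\alpha$ but not the function $G$.*
2. *Let $\ell\ge\Delta$, let $A$ be interior to $\mathfrak K$, and let $|H|=1$. For some $c>0$ and all large $T$, every estimator errs by at least $cr_T/2$ with probability at least $1/4$, under some scheme and one of the two parameters $A$ and $A+cr_TH$.*

*In particular, $r_T$ is the minimax rate for $\Delta\le\ell\le\delta_0$.*

*Proof.* The lower bound follows from (8). For the upper bound, we average residuals over at least $\varepsilon^{-2}$ excursions of height about $M_T$. Noise and selection then contribute $O(\varepsilon)$, while a parameter error $B$ contributes about $|B|M_T$. See Appendix C.5. ∎

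**Example 4.1.** Assumption 2 holds with $G(x)=e^{-x^2}$ if $F=0$. It holds with $G(x)=e^{-x}$ or $G(x)=(1+x)^{-\alpha}$, $\alpha>2$, if
$$cG(Cx)\le F(\{z:|u^\top z|>x\})\le CG(cx)$$
for all $x\ge1$ and unit vectors $u$; see Appendix C.6. The rates are as follows.

| Driver | Order of $r_T$ | At fixed mesh |
|---|---|---|
| Brownian motion | $\varepsilon/\sqrt{\log(T\varepsilon^2)}$ | $(\log T)^{-1/2}$ |
| Exponential jump tails | $\varepsilon/\log(T\varepsilon^2)$ | $(\log T)^{-1}$ |
| Jump tails of index $\alpha$ | $\varepsilon^{1-2/\alpha}T^{-1/\alpha}$ | $T^{-1/\alpha}$ |

The first two rows cover the Brownian and Gamma regimes simulated by LPV.

**Remark 4.1.** If $0<\ell<\Delta$, a scheme with mesh $\ell$ also has mesh $\Delta$. So the lower bounds hold with $\ell^{p-1/2}$ in place of $\varepsilon$. The last column above is therefore the minimax rate for *every* fixed delay in $(0,\delta_0]$, whereas the rate at delay $0$ is $T^{-1/2}$.

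### 4.5 Practical considerations

Only Theorem 4.1(2) uses the Lévy triplet. Elsewhere the tuning constants depend on $\mathfrak K$, on upper bounds for $|\Sigma^{-1}|$ and $\mathbb E|L_1|^2$, and, in Theorem 4.3, on $\kappa$ and $\alpha$.

In Theorem 4.2(1), $\hat\Gamma$ is consistent for $\Gamma$. Also $\hat\Sigma=(nh)^{-1}\sum_k\Psi_k(\tilde A)\Psi_k(\tilde A)^\top$ is consistent for $\Sigma$, by (10) below and the Lipschitz property of $\psi$. This gives feasible confidence regions that are valid for every scheme. The estimator of Theorem 4.3 is designed to identify the rate, and its constants are not tuned for applications.

## 5 Application: GrCAR

In the GrCAR model of LPV, $A_k=\vartheta^{(k,1)}I_d+\vartheta^{(k,2)}\mathsf N^\top$, where $\mathsf N\neq0$ is a known normalized adjacency matrix with zero diagonal. These parameters form a linear subspace. The GrCAR MLE is the projection of $\hat A^{\rm ML}$ onto it, in the inner product
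$$\langle B,B'\rangle=\operatorname{tr}\Big(B^\top\Sigma^{-1}B'\,\tfrac1T\!\int_0^TX_sX_s^\top ds\Big).$$

Projecting the efficient estimators of Section 4, with consistent estimates of the two matrices, reproduces this MLE up to $o_{\mathbb P}(T^{-1/2})$. Euclidean projection preserves the upper bounds on rates. The lower bounds hold along every line, and so for each network effect $\vartheta^{(k,2)}$ separately. Hence Table 1 applies to the GrCAR model.

For example, take Brownian noise and a fixed mesh, and test a zero network effect against a small effect $b$. At stopping times, a horizon of order $b^{-2}$ suffices. With delay $\Delta$, the bound (8) and $m(x)\le Ce^{-cx^2}$ show that a horizon of at least $\exp(c\varepsilon^2/b^2)$ is needed.

## 6 Conclusions and Outlook

The dependence of observation times on the path costs nothing in rate, provided they are stopping times. A delay of one mesh width makes $T\Delta^{2p-1}\to0$ necessary for regular inference, and unlimited hindsight requires nothing more. Higher-order processes are better protected, because their paths are smoother. Beyond the threshold, the information that survives selection lies in the large excursions, so heavier jump tails help.

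We have not determined the exact rate for long delays, nor its dependence on $\ell$ and $\Delta$ when $\ell/\Delta\to0$. We also do not know whether Theorem 4.1(2) holds with an unknown triplet. For CARMA($p,q$) processes, it is natural to expect $p-q$ to take the place of $p$.

## A Preliminaries

Put $N(a,b)=\sup_{s\in[a,b]}|L_s-L_a|$. For $b-a\le1$, variation of constants, integration by parts and Doob's inequality give
$$\sup_{s\in[a,b]}|X_s-X_a|\le C\{(b-a)|X_a|+N(a,b)\},\qquad\|N(a,b)\|_2\le C\sqrt{b-a}.\tag{9}$$
We also use three standard facts.

**(E) Uniform ergodic theorem.** Realize the processes for all $A\in\mathfrak K$ as moving averages $X^A$ of one two-sided Lévy process. Each is mixing, and $A\mapsto X^A$ is Lipschitz for the norm $\|\sup_{[0,2]}|\cdot|\|_2$. By compactness, $|X^A_0|^2$ is uniformly integrable, so $m(x)\to0$. A finite net of $\mathfrak K$ also shows that ergodic averages converge in $L^1$ uniformly in $A$, for path functionals $f$ on $[0,2]$ with $f(0)=0$ and $|f(x)-f(y)|\le C\|x-y\|_\infty(1+\|x\|_\infty+\|y\|_\infty)$.

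**(H) Holomorphic suprema.** Let $f$ be a random holomorphic function on $\mathcal O$, and let $\mathcal O'\subset\mathcal O$ be compact. Cauchy's formula gives
$$\Big\|\sup_{\mathcal O'}(|f|+|\partial f|)\Big\|_2\le C\sup_{A\in\mathcal O}\|f(A)\|_2 .$$

**(S) Selected averages.** Let $f_k$ be identically distributed, $\mathcal H_{k+1}$-measurable and independent of $\mathcal H_k$, for a filtration $(\mathcal H_k)$. Let $\mathcal I$ be a finite index set with $\{k\in\mathcal I\}\in\mathcal H_k$. By optional skipping (Doob, 1953), the selected terms form an initial segment of an i.i.d. sequence with the same law. The running averages of that sequence form a reverse martingale. Its maximal inequality gives, for the average $\bar f_{\mathcal I}$ over $\mathcal I$,
$$\mathbb P(\bar f_{\mathcal I}>y)\le\frac{\mathbb Ef}y\ \text{ if }f\ge0,\qquad\mathbb P(|\bar f_{\mathcal I}|>y,\ \#\mathcal I\ge n_0)\le\frac{\mathbb E|f|^2}{n_0y^2}\ \text{ if }\mathbb Ef=0 .$$

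## B Continuous observations: proof of Proposition 3.1

Put $\xi_k=\int\phi_k\,dL$ and $V_k=U(\phi_k)/h$. By (9), $\max_k\|V_k-X_{kh}\|_2\to0$. Comparing sums with time integrals and using (E), we get
$$\bar Z=o_{\mathbb P}(1),\qquad\hat\Gamma=\Gamma+o_{\mathbb P}(1),\qquad\frac1n\sum_kV_k(Z_k-\bar Z)^\top=\Gamma+o_{\mathbb P}(1).$$

By (2), $R_{A'}(\phi_k)=\xi_k+b_k$ with $b_k=h(A'-A^*)V_k$. Since $|1-\cos x|\le2\wedge|x|$,
$$|\psi(\xi_k+b_k)-\psi(\xi_k)-b_k|\le|b_k|\rho_k,\qquad\rho_k=2\wedge\frac{|\xi_k|+Ch|V_k|}\nu .$$
The $\rho_k$ are bounded and tend to $0$ in probability, uniformly in $k$. Uniform integrability gives $\max_k\mathbb E[\rho_k|V_k|(1+|Z_k|)]\to0$. Substituting in (3),
$$\hat A-A^*=-\frac1{nh}\sum_k\{\psi(\xi_k)-\mathbb E\psi(\xi_k)\}(Z_k-\bar Z)^\top\hat\Gamma^{-1}+o_{\mathbb P}(T^{-1/2}).$$
The common mean could be inserted because $\sum_k(Z_k-\bar Z)=0$.

We claim that
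$$\mathbb E\big|\psi(\xi_k)-\Sigma^{1/2}(W_{(k+1)h}-W_{kh})\big|^2=o(h).\tag{10}$$
Split $\xi_k=\xi^W+\xi^J$ into its Brownian and jump parts. Then $\xi^W$ differs from the Brownian increment in (10) by $O(h)$ in $L^2$, and
$$|\psi(\xi_k)-\xi^W|\le C(|\xi^J|\wedge\nu)+|\xi^W|^3/\nu^2 .$$
The last term is $O(h)$ in $L^2$. For $r>0$, distinguish whether the block contains a jump larger than $r$. This gives
$$\mathbb E(|\xi^J|\wedge\nu)^2\le2h\int_{|z|\le r}|z|^2F(dz)+C_rh^2+\nu^2h\,F(|z|>r).$$
Dividing by $h$, and letting $h\to0$ and then $r\to0$, proves (10).

The centred versions of the differences in (10) are independent of $\mathcal F_{kh}$. Their products with $Z_k^\top$ are therefore orthogonal, and they sum to $o_{\mathbb P}(\sqrt T)$. The term containing $\bar Z$ is $O_{\mathbb P}(\sqrt T)\,o_{\mathbb P}(1)$. Finally, by Itô's isometry,
$$\sum_k(W_{(k+1)h}-W_{kh})Z_k^\top=\int_0^TdW_sX_s^\top+o_{\mathbb P}(\sqrt T).$$
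This proves (1). ∎

## C Discrete observations: proofs

### C.1 Proofs of Lemmas 4.1 and 4.2

*Lemma 4.1.* Rescale time by $\Delta$. The nodes become $1$-separated points of $[0,2p]$, and the coefficients of the equation become $\Delta^jA_j$. When the coefficients vanish, interpolation is an invertible Vandermonde problem. By compactness and continuity, for $\Delta\le\delta_0$ the interpolation operator exists and is uniformly bounded in the supremum norm.

On the cell,
$$Y_s=\mathcal Ce^{\mathcal A_A(s-a)}X_a+\int_a^sg(s-u)\,dL^A_u,\qquad g(u)=\mathcal Ce^{\mathcal A_Au}\mathcal E=\frac{u^{p-1}}{(p-1)!}I_d+O(u^p).$$
Interpolation reproduces the first term. Since $|g(0)|+\int_0^{2p\Delta}|g'|\le C\Delta^{p-1}$, integration by parts bounds the second term by the right side of (4). This proves (4). Its right side does not depend on the scheme, and has $L^2$ norm at most $C\varepsilon$ by (9). ∎

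*Lemma 4.2.* Let $n=\lfloor(T-2)/\omega_0\rfloor$, $U_k=U(\varphi_k)$ and $\tilde U_k=\tilde U(\varphi_k)$. By (9), we can fix $\omega_0$ so that the least singular value of $\mathbb E[U_1U_0^\top]$ is at least some $2c_*>0$ on $\mathfrak K$.

The increments of $L^0$ are those of $D^{p-1}Y$. So by (4), $|\tilde U_k-U_k|$ is at most $C$ times the modulus of continuity of $X$ on the $k$-th block at scale $2p\delta_0$. We need its mean square, but with jumps the modulus itself is not small, so we retain the time integral:
$$|\tilde U_k-U_k|^2\le C\int_{\operatorname{supp}\varphi_k}\ \sup_{|u-s|\le2p\delta_0}|X_u-X_s|^2\,ds .$$
By (9) and (E), $n^{-1}\sum_k|\tilde U_k-U_k|^2\le C\delta_0+o_{\mathbb P}(1)$. Hence, for small $\delta_0$ and with probability tending to one,
$$\frac1n\sum_kU_k\tilde U_{k-1}^\top\ \text{ and }\ \frac1n\sum_k\tilde U_k\tilde U_{k-1}^\top\ \text{ have least singular value at least }c_*.\tag{11}$$

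Let $\Phi(A)$ be $n^{-1}$ times the sum in (5). Then
$$\Phi(A)=\Phi(A^*)+(A-A^*)\,\frac1n\sum_k\tilde U_k\tilde U_{k-1}^\top ,$$
so $c_*|\tilde A-A^*|\le2|\Phi(A^*)|$ on the event (11). By Lemma 4.1, $\Phi(A^*)$ is within $C\varepsilon$ in $L^1$ of $n^{-1}\sum_k(\int\varphi_k\,dL)U_{k-1}^\top$. This is an average of square-integrable martingale differences, and so is $O_{\mathbb P}(T^{-1/2})$. ∎

### C.2 Proof of Lemma 4.3

The product rule gives
$$\Lambda_TX_T=\int_0^T\Lambda_{s-}\mathcal E\,dL^A_s-\sum_i\Delta_iu_iY_{\tau_i}.$$
Since $\Lambda^0\mathcal E=\phi I_d$ and $\Lambda^0_T=0$, this is (6).

The matrix $S_A$ is rational in $A$. Choose a bounded neighbourhood $\mathcal O$ on whose closure $\mathcal A_A$ is stable and $S_A$ is invertible. Then $\Theta$ is holomorphic on $\mathcal O$. The equation for $S_A$ shows that
$$\mathcal B:=-\mathcal A_A-K_A\mathcal C=S_A^{-1}\mathcal A_A^\top S_A$$
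is stable. The norms $|\Theta|_A^2=\int_0^\infty|\Theta e^{\mathcal Bs}|^2ds$ are therefore uniformly equivalent to $|\cdot|$, and satisfy $|\Theta e^{\mathcal Bt}|_A\le e^{-ct}|\Theta|_A$.

Between observations, $\dot\Theta=-\Theta\mathcal A_A+\lambda_0\mathcal C$. At $\tau_i$,
$$\Theta_{\tau_i}=\Theta_{\tau_i-}(I-\Delta_iK_A\mathcal C)-\Delta_i\lambda_0(\tau_i)\mathcal C .$$
Let $\iota_i$ indicate that $[\tau_{i-1},\tau_i]$ meets $[a,a+1]$. The terms in $\lambda_0$ cancel to first order, so
$$\Theta_{\tau_i}=\Theta_{\tau_{i-1}}\big(e^{\mathcal B\Delta_i}+O(\Delta_i^2)\big)+O(\|\phi\|\Delta_i^2)\,\iota_i .$$
For small $\delta_0$ this gives
$$|\Theta_{\tau_i}|_A\le e^{-c\Delta_i}|\Theta_{\tau_{i-1}}|_A+C\|\phi\|\Delta_i^2\iota_i .$$
Now $\Theta=0$ on $[0,a]$ and $\sum_i\Delta_i^2\iota_i\le3\Delta$. Iteration proves (7) at the observation times, and the differential equation extends it to all $s$. ∎

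### C.3 Proof of Theorem 4.1

*Part 1.* We use the notation of the proof of Lemma 4.2. Let $\Theta^k$ correspond to $\varphi_k$, and put $\check\Phi(A)=n^{-1}\sum_k\check R_A(\varphi_k)\tilde U_{k-1}^\top$. By (2) and (6),
$$\check\Phi(A)=(A-A^*)\frac1n\sum_kU_k\tilde U_{k-1}^\top+\Phi_1(A)+\Phi_2(A)+\Phi_3(A),$$
where
$$\Phi_1=\frac1n\sum_k\int_0^T(\varphi_kI_d+\Theta^k_{s-}\mathcal E)\,dL_s\,\tilde U_{k-1}^\top,\qquad\Phi_2=-\frac1n\sum_k\Theta^k_TX_T\tilde U_{k-1}^\top,$$
$$\Phi_3=\frac1n\sum_k\int_0^T\Theta^k_s\mathcal E(A-A^*)X_s\,ds\,\tilde U_{k-1}^\top .$$

If $6p\delta_0\le\omega_0$, then $\tilde U_{k-1}$ is $\mathcal F_{k\omega_0}$-measurable. So $n\Phi_1(A)$ is a stochastic integral with a predictable integrand. By (7) and a geometric series, the integrand is bounded in $L^2$, uniformly in $s$ and $A\in\mathcal O$. Itô's isometry and (H) give $\sup_{\mathfrak K}|\Phi_1|=O_{\mathbb P}(T^{-1/2})$.

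Also by (7), $\mathbb E\sup_{\mathfrak K}|\Phi_2|\le C/T$ and
$$|\Phi_3(A)|\le C\Delta|A-A^*|\Big(\frac1T\int_0^T|X_s|^2ds+\frac1n\sum_k|\tilde U_{k-1}|^2\Big).$$
The bracket is at most $C$ with probability tending to one. For small $\delta_0$, (11) then gives
$$|\check\Phi(A)|\ge\tfrac12c_*|A-A^*|-O_{\mathbb P}(T^{-1/2})\quad\text{uniformly on }\mathfrak K .$$
Since $|\check\Phi(\check A)|\le|\check\Phi(A^*)|=O_{\mathbb P}(T^{-1/2})$, Part 1 follows.

*Part 2.* We return to the notation of Appendix B. Let $\gamma$ denote any quantity of the form $C\Delta h^{-C}$, so that $\gamma\to0$. Eventually $2p\Delta\le h^2$, and then $Z_k$ is $\mathcal F_{kh}$-measurable. By Lemma 4.1 and (9), $\max_k\|Z_k-X_{kh}\|_2\to0$.

Fix a coordinate $j$ and put $\mathsf d_k(A)=\check\Psi_k(A)_j-\psi(R_A(\phi_k))_j$. By Proposition 3.1, it suffices to prove
$$\sum_k\mathsf d_k(\check A)Z_k=o_{\mathbb P}(\sqrt T),\tag{12}$$
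together with the same bound for $Z_k$ replaced by $1$. The argument below covers both.

*Dependence on the pilot.* We have $\mathsf d_k(A)=\nu\operatorname{Im}[e^{\mathrm iR_A(\phi_k)_j/\nu}(e^{w_k(A)}-1)]$, where
$$w_k(A)=\frac{\mathrm i}\nu\{\check R_A(\phi_k)-R_A(\phi_k)\}_j-\int_0^T[\chi(v_s)-\chi(v^0_s)]\,ds .$$
Assumption 1 gives $|\nabla\chi(u)|\le C|u|$. On a compact real neighbourhood of $\mathfrak K$, (7) and Cauchy's formula give
$$|v_s-v^0_s|+|\partial_Av_s|\le\gamma e^{-c(s-kh)}\mathbf 1_{\{s>kh\}}.\tag{13}$$
Hence $|\operatorname{Re}w_k|\le\gamma$. Let $w_k^*$ be the supremum of $|w_k|+|\partial_Aw_k|$ on this neighbourhood. Then $\|w^*_k\|_2\le\gamma$ by (6), (7) and (H). Moreover,
$$|\partial_A\mathsf d_k|\le C\{h|V_k|(1\wedge w_k^*)+w_k^*\}.$$
Use uniform integrability for the first term and the Cauchy–Schwarz inequality for the second. This gives $\sum_k|Z_k|\sup|\partial_A\mathsf d_k|=o_{\mathbb P}(T)$. By Part 1, we may therefore replace $\check A$ by $A^*$ in (12).

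*The sum at $A^*$.* Put
$$\mathcal Z^k_s=\exp\Big\{\mathrm i\int_0^sv_u^\top dL_u-\int_0^s\chi(v_u)\,du\Big\},$$
and define $\mathcal Z^{k,0}$ in the same way from $v^0$. Both are martingales equal to $1$ on $[0,kh]$. They are bounded, because $\int|v|^2\le C(h/\nu^2+\gamma)$. By (6),
$$\mathsf d_k(A^*)=\nu\operatorname{Im}\big[e^{\int\chi(v^0)}(\mathcal Z^k_T-\mathcal Z^{k,0}_T)\big]+O(|\Theta_TX_T|).$$
The factor $e^{\int\chi(v^0)}$ is deterministic and has modulus at most $1$. By (7), the boundary terms contribute at most $\gamma$ in $L^1$ to (12).

With $\tilde\mu$ the compensated jump measure of $L$, Itô's formula gives
$$d\mathcal Z^k_s=\mathcal Z^k_{s-}\Big\{\mathrm iv_s^\top\Sigma^{1/2}dW_s+\int(e^{\mathrm iv_s^\top z}-1)\,\tilde\mu(ds,dz)\Big\}.$$
So the predictable variation of $\mathcal Z^k-\mathcal Z^{k,0}$ has density at most $Ca_{k,s}^2$, where
$$a_{k,s}=|v_s-v^0_s|+|\mathcal Z^k_{s-}-\mathcal Z^{k,0}_{s-}|\,|v^0_s| .$$
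Comparing the exponents and using (13) gives $\mathbb E[|\mathcal Z^k_s-\mathcal Z^{k,0}_s|^2\mid\mathcal F_{kh}]\le\gamma^2$. Since $v^0$ vanishes outside the $k$-th block,
$$\|a_{k,s}Z_k\|_2\le\gamma e^{-c(s-kh)}\mathbf 1_{\{s>kh\}} .$$
Itô's isometry and Minkowski's inequality now yield
$$\Big\|\sum_k(\mathcal Z^k_T-\mathcal Z^{k,0}_T)Z_k\Big\|_2^2\le C\int_0^T\Big(\sum_k\|a_{k,s}Z_k\|_2\Big)^2ds\le\gamma^2T .$$
This proves (12). ∎

### C.4 Proof of Proposition 4.1

The inputs of the construction are independent: $X_0$ with the stationary law under $A$, the processes $W$ and $J$, and a sequence of uniform random variables. Let $X$ be the process with parameter $A$ that they generate.

*Step 1: local coordinates of the noise.* Put $\delta=\Delta/4$ and call $[2j\delta,(2j+2)\delta]$ the $j$-th window. We use the windows contained in $[0,T]$. Every closed subinterval of $[0,T]$ of length $\Delta$ contains one of them.

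Take a smooth $\beta$ with compact support in $(0,1)$ and $\beta(1/2)=1$. Set
$$\beta_i=\beta(\cdot/\delta-i),\qquad s_i=(i+\tfrac12)\delta,\qquad\sigma_i=\Sigma^{-1/2}P_A(D)\beta_i,\qquad Q=\int\sigma_i^\top\sigma_i\,ds .$$
The $p$-th derivative dominates, so $c\varepsilon^{-2}I_d\le Q\le C\varepsilon^{-2}I_d$ for small $\delta_0$. The vectors $\zeta_i=Q^{-1/2}\int\sigma_i^\top dW$ are i.i.d. standard Gaussian. They are independent of
$$W^\perp=W-\sum_i\int_0^\cdot\sigma_i\,ds\;Q^{-1/2}\zeta_i .$$
Since $P_A(D)\beta_i=\Sigma^{1/2}\sigma_i$, replacing $\zeta_i$ by $\zeta_i'$, with all else fixed, changes $Y$ by exactly
$$\beta_iQ^{-1/2}(\zeta_i'-\zeta_i).\tag{14}$$
In particular, it changes nothing outside the support of $\beta_i$.

*Step 2: the clipped perturbation.* Let $\pi$ be the projection onto the ball of radius $c_1\varepsilon$ in $\mathbb R^d$. Let $X^\circ=X+\Upsilon$, where
$$\dot\Upsilon=\mathcal A_A\Upsilon-\mathcal E\,\pi(BX^\circ),\qquad\Upsilon_0=0 .$$
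This equation has a Lipschitz right side, and stability gives $\sup|\Upsilon|\le Cc_1\varepsilon$.

Let $\mathcal G_j$ be generated by all inputs before window $j$, and by the increments of $W^\perp$ and $J$ in that window. Given $\mathcal G_j$, the vector $\zeta=(\zeta_{2j},\zeta_{2j+1})$ is standard Gaussian, and
$$f(\zeta)=\big(Q^{1/2}\mathcal C\Upsilon_{s_i}\big)_{i=2j,2j+1}$$
is a function of $\zeta$ with $|f|\le Cc_1$.

By (14) and Gronwall's lemma, changing $\zeta$ by $x$ changes $X^\circ$ on the window by at most $C\delta^{1-p}\varepsilon|x|$. Since $|\mathcal Ce^{\mathcal A_Au}\mathcal E|\le Cu^{p-1}$, it changes $\mathcal C\Upsilon_{s_i}$ by at most $C\delta\varepsilon|x|$. So $f$ has Lipschitz constant at most $C\delta$.

For small $\delta_0$, the map $x\mapsto x+f(x)$ is a bi-Lipschitz bijection. The conditional law of $\zeta+f(\zeta)$ has a density $r$ with respect to the standard Gaussian law, and almost everywhere
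$$r(x+f(x))=\frac{\exp\{x^\top f(x)+|f(x)|^2/2\}}{|\det(I+\nabla f(x))|}.$$
Thus $|\log r(y)|\le C(c_1+\delta)(1+|y|)$. We fix $c_1$ and $\delta_0$ so small that Lemma 4.4 applies.

*Step 3: exact matching.* The couplings in Lemma 4.4 are the transport plans of zero cost for the bounded continuous cost $1\wedge|x_1-y_1|\wedge|x_2-y_2|$. For such a cost, optimal plans can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22).

Using the $j$-th uniform variable, we can therefore draw $\zeta'=(\zeta'_{2j},\zeta'_{2j+1})$ that is standard Gaussian given $\mathcal G_j$ and almost surely satisfies
$$\zeta_i'=\zeta_i+Q^{1/2}\mathcal C\Upsilon_{s_i}\quad\text{for at least one }i\in\{2j,2j+1\}.$$
Put the first such $s_i$ into $\mathcal P$, and take $s_{2j}$ on the exceptional null set. Then $\mathcal P$ has mesh $\Delta$.

Let $W'$ be built from $W^\perp$ and the $\zeta_i'$. In each window, the increments of $(W',J)$ have the law of those of $(W,J)$, and they are independent of all earlier inputs. So $(X_0,W',J)$ generates a stationary MCAR process $Y'$ with parameter $A$. Its driver is a Lévy process in the filtration generated by $X_0$, the past of $(W',J)$ and the inputs of completed windows. In this filtration, $\mathcal P$ has delay $2\delta\le\Delta$. By (14),
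$$Y'_s=\mathcal CX^\circ_s\qquad\text{for every }s\in\mathcal P .$$
Hence $\mathcal D=\{(s,\mathcal CX^\circ_s):s\in\mathcal P\}$ is the data set of an admissible scheme under $A$.

*Step 4: the unclipped remainder.* Define the $\zeta_i$ pathwise, by integration by parts. Then $\mathcal D$ is a measurable function of the inputs, and the choice in a window uses only the inputs up to its end.

Let $X^*$ be stationary with parameter $A+B$ and driver $\Sigma^{1/2}W^*+J$. Feed into the construction $X_0^*$, $J$, independent uniforms, and
$$W=W^*-\int_0^\cdot\Sigma^{-1/2}\{BX^*_s-\pi(BX^*_s)\}\,ds .$$
By uniqueness, $X^\circ=X^*$. Now $\mathcal D$ is the data set of a scheme with mesh and delay $\Delta$ under $A+B$. The distance between the two laws of $\mathcal D$ is at most the distance between the two laws of the inputs.

The initial laws are within $C|B|$ in total variation. Indeed, given the past jumps, the stationary state is Gaussian. Its covariance is nondegenerate and Lipschitz in the parameter, and its mean is Lipschitz in $L^2$.

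For a Brownian motion plus an adapted drift $\int_0^\cdot u_s\,ds$, the relative entropy with respect to Wiener measure is at most $\frac12\mathbb E\int|u_s|^2ds$ (Lehec, 2013, Proposition 1). Apply this conditionally on $(X_0^*,J)$. The average entropy on $[0,T]$ is at most
$$CT\,\mathbb E(|BX_0^*|-c_1\varepsilon)_+^2\le CT|B|^2m(c_1\varepsilon/|B|).$$
Pinsker's inequality gives (8). ∎

### C.5 Proof of Theorem 4.3

Integration by parts gives $|X_0|\le C\sum_{j\ge0}e^{-cj}N_j$, where each $N_j$ is distributed as $N=N(0,1)$. Apply Assumption 2(a) and (b) to the events $\{N_j>\kappa e^{cj/2}x\}$, and integrate the resulting tails. For $x\ge1$ we obtain
$$\mathbb P(|X_0|>Cx)\le CG(x),\qquad m(Cx)\le Cx^2G(x),\qquad\mathbb E[N\mathbf 1_{\{N>\kappa x\}}]\le CxG(x).\tag{15}$$

**Lower bound.** Take $B=c_2r_TH$ with $c_2$ small. By (15), the bound (8) is at most
$$Cc_2r_T\Big(1+\sqrt{TM_T^2G(M_T)}\Big)=Cc_2(r_T+1)\le\tfrac12 .$$
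The two-point testing argument proves Part 2.

**Construction of the estimator.** By (4) and (9), there is $C_0\ge1$ with the following property. If $[a',a'+\omega]\subset[a,b]$, $\ b-a\le\theta\le1$ and $12p\Delta\le\omega$, then
$$\sup_{s\in[a,b]}|X_s-X_a|\ \vee\ |\tilde U(\varphi_{a',\omega})-X_a|\le C_0\{\theta|X_a|+N(a,b)\}.\tag{16}$$
The constant does not depend on $\omega$, because $\Delta^{p-1}\int|\varphi_{a',\omega}^{(j)}|\le C$ for $j<p$.

We fix further constants in this order.

- Put $\eta=1/(52C_0)$.
- Take $\varrho\ge1$ with $\mathbb P(|\Xi|>\varrho M)\le G(\kappa M)/(2\kappa)$ for all $M\ge1$. This is possible by (a), (b) and $|\Xi|\le CN$.
- Take a finite $(\eta/4)$-net $\mathcal X$ in the set $\{1\le|x|\le\varrho\}\subset\mathbb R^{pd}$.
- Put $\theta=\eta/(4C_0(\varrho+1))$.
- Using the second part of (a), take an integer $q$ with
$$G(2\kappa M)\ge G(\eta M/\kappa)^{q/2}\qquad\text{for }M\ge\kappa/\eta .\tag{17}$$
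- Put $\omega=\theta/(q+1)$, and require $12p\delta_0\le\omega$.

For $0\le k<n=\lfloor(T-1)/2\rfloor$, put
$$t_{kj}=2k+1+j\omega,\qquad\varphi_{kj}=\varphi_{t_{kj},\omega},\qquad N_{kj}=N(t_{kj},t_{k,q+1}).$$
For a level $M\in\{1,2,4,\dots\}$, a point $x\in\mathcal X$ and $0\le j\le q$, let
$$\mathcal I_j(M,x)=\{k:\ |\tilde U(\varphi_{ki})-Mx|\le\eta M\ \text{ for all }0\le i<j\}.$$
These are the blocks in which the state has been seen near $Mx$ on $j$ consecutive occasions. Since $2p\Delta+\ell\le\omega/3$, the event $\{k\in\mathcal I_j(M,x)\}$ belongs to $\mathcal F_{t_{kj}}$.

Call $M$ *populated* if, for every unit vector $v$, some $x\in\mathcal X$ has $|v^\top x|\ge1/2$ and $\#\mathcal I_q(M,x)\ge\varepsilon^{-2}$. Let $\hat M$ be the largest populated level. If there is none, define the estimator arbitrarily.

Let $\hat R_A(\phi)=\int[P_A(-D)\phi]\tilde Y^A\,ds$. We let $\hat A$ minimize over $\mathfrak K$ the criterion
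$$\max_{x,j}\ \big|\operatorname{avg}_{k\in\mathcal I_j(\hat M,x)}\hat R_A(\varphi_{kj})\big| ,$$
where the maximum runs over $x\in\mathcal X$ and $1\le j\le q$ with $\#\mathcal I_j(\hat M,x)\ge\varepsilon^{-2}$.

Fix a large $\lambda$. The constants below do not depend on it.

*Step 1: the selected level.* Let $M_-$ be the largest level with $G(\kappa M_-)\ge\lambda G(M_T)$. Then
$$G(2\kappa M_-)<\lambda G(M_T),\tag{18}$$
and (a) gives $M_-\ge M_T/(C\lambda)\to\infty$.

For each unit vector $v$, the event $\{|v^\top\Xi|>M_-,\ |\Xi|\le\varrho M_-\}$ has probability at least $G(\kappa M_-)/(2\kappa)$. So some $x\in\mathcal X$ with $|v^\top x|\ge1/2$ satisfies
$$\mathbb P(|\Xi-M_-x|\le\eta M_-/4)\ge cG(\kappa M_-).\tag{19}$$
Put $\Xi_k=X_{2k+1}-e^{\mathcal A_{A^*}}X_{2k}$. By (16), $k\in\mathcal I_q(M_-,x)$ as soon as each of
$$|e^{\mathcal A_{A^*}}X_{2k}|,\qquad|\Xi_k-M_-x|,\qquad C_0N_{k0}$$
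is at most $\eta M_-/4$.

By Markov's inequality, the first condition holds for at least $n/2$ blocks with probability tending to one. The other two are independent of each other and of $\mathcal F_{2k}$. For $x$ satisfying (19), optional skipping therefore bounds $\#\mathcal I_q(M_-,x)$ from below, on this event, by a binomial variable with mean at least $c\lambda\varepsilon^{-2}$. Chebyshev's inequality and a union bound over $\mathcal X$ show that $M_-$ is populated with probability at least $1-C/\lambda-o(1)$.

Conversely, if $M$ is populated, then at least $\varepsilon^{-2}$ blocks have $|\tilde U(\varphi_{k0})|\ge M/2$. By (15), (16) and Markov's inequality,
$$\mathbb P(\hat M>C\lambda M_T)\le Cn\varepsilon^2G(\lambda M_T)\le C/\lambda .$$
So, outside an event of probability $C/\lambda+o(1)$, the level $\hat M$ lies in $[M_-,C\lambda M_T]$. This interval contains at most $C\log\lambda$ levels.

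*Step 2: averages over selected blocks.* Put
$$\xi_{kj}=\int\varphi_{kj}\,dL,\qquad e_{kj}=\Delta^{p-1}\int_{\operatorname{supp}\varphi_{kj}}\ \sup_{|u-s|\le2p\Delta}|L_u-L_s|\,ds ,$$
so that $\mathbb Ee_{kj}\le C\varepsilon$. For fixed $j$, the triples $(\xi_{kj},e_{kj},N_{kj})$ satisfy the hypotheses of (S) with $\mathcal H_k=\mathcal F_{t_{kj}}$.

By (S) and (15), the following bounds hold outside an event of probability $C\lambda^{-1}\log\lambda$. They hold simultaneously for all levels $M$ in the interval of Step 1 and all nonempty $\mathcal I_j=\mathcal I_j(M,x)$:
$$|\operatorname{avg}_{\mathcal I_j}\xi_{kj}|+\operatorname{avg}_{\mathcal I_j}e_{kj}\le\lambda\varepsilon\quad\text{if }\#\mathcal I_j\ge\varepsilon^{-2},\tag{20}$$
$$\operatorname{avg}_{\mathcal I_j}N_{kj}\mathbf 1_{\{N_{kj}>\eta M\}}\le\lambda MG(\eta M/\kappa).\tag{21}$$
From now on we work on the good events of Steps 1 and 2, and write $M=\hat M$.

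*Step 3: one stage of confirmation is reliable.* Let $x$ satisfy $\#\mathcal I_q\ge\varepsilon^{-2}$. Since $\#\mathcal I_0=n\le T$, (17) and (18) give
$$\#\mathcal I_q/\#\mathcal I_0\ge G(M_T)\ge\lambda^{-1}G(\eta M/\kappa)^{q/2}.$$
Hence some $j\in\{1,\dots,q\}$ has
$$\#\mathcal I_j/\#\mathcal I_{j-1}\ge\lambda^{-1}G(\eta M/\kappa)^{1/2}.$$
As $\mathcal I_j\subset\mathcal I_{j-1}$, the bound (21) for $j-1$ gives, for large $T$,
$$\operatorname{avg}_{\mathcal I_j}N_{k,j-1}\le\eta M+\lambda^2MG(\eta M/\kappa)^{1/2}\le2\eta M .$$

Let $k\in\mathcal I_j$ and $a=t_{k,j-1}$. The choice of $\theta$ gives $C_0\theta|X_a|\le\eta M/4+|X_a-Mx|/2$. Then (16) and the definition of $\mathcal I_j$ give
$$|X_a-Mx|\le3\eta M+2C_0N_{k,j-1}.$$
A second use of (16) bounds $|X_s-Mx|$ on $[a,t_{k,q+1}]$ by $5\eta M+4C_0N_{k,j-1}$. Averaging,
$$\operatorname{avg}_{\mathcal I_j}\ \sup_{s\in[t_{kj},t_{k,j+1}]}|X_s-Mx|\le13C_0\eta M=M/4 .\tag{22}$$

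*Step 4: conclusion.* By (2) and (4), uniformly in $A\in\mathfrak K$,
$$\hat R_A(\varphi_{kj})=\xi_{kj}+(A-A^*)U(\varphi_{kj})+O\Big(e_{kj}+\Delta^p|A-A^*|\sup_{[t_{kj},t_{k,j+1}]}|X|\Big).$$
By (20), the criterion is at most $C\lambda\varepsilon$ at $A^*$, and therefore also at $\hat A$.

Let $B=\hat A-A^*$, and let $v$ be a leading right singular vector of $B$. Since $M$ is populated, some $x$ with $\#\mathcal I_q\ge\varepsilon^{-2}$ has $|Bx|\ge|B|\,|v^\top x|\ge|B|/2$. Take $j$ from Step 3. Then (20) and (22) give
$$C\lambda\varepsilon\ge|B|M\big(\tfrac12-\tfrac14-C\Delta^p\big).$$
For small $\delta_0$, this yields $|B|\le C\lambda\varepsilon/M_-\le C\lambda^2r_T$. The exceptional probability is at most $C\lambda^{-1}\log\lambda+o(1)$, and $\lambda$ is arbitrary. This proves Part 1. ∎

### C.6 Verification of Example 4.1

Condition (a) is elementary for all three functions $G$.

For (b), the Brownian and exponential cases follow from Doob's inequality and exponential moments. In the polynomial case, the compensated jumps of size at most $1$ have moments of all orders. If $\mathsf n$ is the Poisson number of larger jumps in $[0,1]$, a union bound shows that their total size exceeds $x$ with probability at most $C\mathbb E[\mathsf n^{1+\alpha}]x^{-\alpha}$.

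For (c), write $v^\top\Xi=\int_0^1g_v(s)^\top dL_s$. By controllability and compactness, $|g_v|\ge c$ on an interval of length $c$, uniformly in $v$ and $A$. This settles the Brownian case.

With jumps, $v^\top\Xi$ is centred and infinitely divisible with bounded variance. Its Lévy measure gives mass $\mathsf m\in[cG(Cx),C]$ to $\{|y|>2x\}$. With probability $\mathsf me^{-\mathsf m}$ there is exactly one such jump. The independent remainder has bounded second moment, so for large $x$ its modulus is at most $x$ with probability at least $1/2$. This proves (c) for large $x$. Enlarging $\kappa$ covers the remaining $x\ge1$. ∎
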